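# WHEN CAN INCOMPLETE PREFERENCES SEPARATE PROBABILITY FROM UTILITY?

Claude

*Autonomous unpublished manuscript*

For finitely many states and consequences, Nau showed that the Anscombe–Aumann axioms without completeness yield at least one agreeing probability/utility pair, and that a stronger state-independence axiom yields a representation by such pairs. He conjectured an extension to infinite spaces under suitable regularity conditions. This paper determines those conditions for priors with densities and continuous utilities on a compact metric space with best and worst elements. Suppose that priors and utilities are confined to closed convex classes, each with more than one member. Then the stronger axiom guarantees a representation if and only if both classes have the Radon–Nikodým property. The ordinary axiom guarantees an agreeing pair if and only if the priors are uniformly integrable and the utility class has the Radon–Nikodým property. The increasing concave utilities on a cube qualify, but the increasing utilities on an interval do not. Without regularity, the stronger axiom can hold although no pair agrees, even if its utility need only be Borel measurable.

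## 1. Introduction

A robust Bayesian analysis ranks one act above another when every member of a set of probability/utility pairs does so. The resulting preferences are incomplete. To justify the practice, one would like to deduce the pairs from axioms on preferences, as Anscombe and Aumann [1] deduced a single pair from complete preferences. Independence and continuity give a convex set of *state-dependent* expected utilities. The difficulty is to find members of that set which factor into a belief and a taste. Earlier results fall into four groups.

1. When only beliefs or only tastes are imprecise, the pairs form a convex set. This case is treated by Aumann [2], Bewley [4], Dubra, Maccheroni and Ok [7] and Ok, Ortoleva and Riella [16]. The last two papers allow compact metric spaces of consequences.
2. When both are imprecise and the spaces are finite, Nau [15] proved an *existence theorem*: under the usual state-independence axiom (A6), some pair agrees with the preferences. He also proved a *representation theorem*: under a stronger axiom (A6\*), the agreeing pairs determine the preferences. Galaabaatar and Karni [8] and Riella [17] give other axiomatizations, and Zaffalon and Miranda [21] allow arbitrary state spaces. All of these results on pairs assume finitely many consequences.
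3. For countably many consequences, Seidenfeld, Schervish and Kadane [20] obtain utilities that are *almost* state-independent.
4. For compact spaces, García del Amo and Ríos Insua [9] obtain a state-dependent representation. Hara and Riella [11], whose work is closest in setting to this paper, characterize representation by pairs on a compact metric space of consequences by means of a different set of axioms.

Nau [15, Section 6] singled out continuous spaces of states and consequences as important for applications. Since every discretization obeys his theorems, he conjectured that state-independent or almost state-independent representations would survive under suitable regularity conditions.

The purpose here is to find exactly which conditions are suitable. A regularity condition will be a class $\mathcal P$ of admissible prior densities together with a class $\mathcal U$ of admissible continuous utilities. Such a class has the *Radon–Nikodým property* (RNP) if every martingale with values in it converges in norm. If the classes are closed and convex and neither is a single point, the answer is as follows.

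| Conclusion required of all admissible preferences | Necessary and sufficient condition |
|---|---|
| A6 yields an agreeing pair | $\mathcal P$ is uniformly integrable and $\mathcal U$ has the RNP |
| A6\* yields an agreeing pair | $\mathcal P$ and $\mathcal U$ have the RNP |
| A6\* yields a representation by pairs | $\mathcal P$ and $\mathcal U$ have the RNP |

For example, with finitely many states and an interval of monetary prizes, both of Nau's theorems hold with continuous utilities if preferences respect second-order stochastic dominance. Under first-order dominance alone, both fail with two states. It is also shown that, under A6\*, the RNP of either class suffices for an almost state-independent representation, and that even this can fail without regularity.

The main work lies in necessity, where a counterexample must be built inside an arbitrary class that lacks the RNP. This rests on a geometric lemma: every such class contains an approximate martingale whose paths have no limit and are told apart by a *single* linear functional.

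Section 2 sets out the model, and Section 3 treats A6. Section 4 gives an example that displays the obstruction. Section 5 treats A6\*, and Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2. Representation and regularity

Let $(S,\Sigma,m)$ be a probability space with $\Sigma$ countably generated. The measure $m$ serves only to specify null events, and $S$ may be finite. Let $C$ be a compact metric space with two distinguished points, 0 and 1. Let $\mathcal C$ be the space of continuous functions on $C$ with the supremum norm. The letter $\nu$ denotes a finite signed Borel measure on $C$, and $\langle u,\nu\rangle=\int u\,d\nu$.

A *lottery* $\mathbf X$ is a Markov kernel from $S$ to $C$, and lotteries that coincide almost everywhere are identified. A lottery is *constant* if it does not depend on the state. Write $\mathbf H_0$ and $\mathbf H_1$ for the sure consequences 0 and 1, and $\mathbf G_a=a\mathbf H_1+(1-a)\mathbf H_0$. For an event $E$, the lottery $E\mathbf X$ equals $\mathbf X$ on $E$ and $\mathbf H_0$ elsewhere. The basic axioms on weak preference are these.

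**A1.** $\succsim$ is reflexive and transitive.

**A2.** For $0<\alpha<1$, $\mathbf X\succsim\mathbf Y$ if and only if $\alpha\mathbf X+(1-\alpha)\mathbf Z\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Z$.

**A3.** If $\mathbf X_n\succsim\mathbf Y_n$, and $\mathbf X_n(s)\to\mathbf X(s)$ and $\mathbf Y_n(s)\to\mathbf Y(s)$ in distribution for almost every $s$, then $\mathbf X\succsim\mathbf Y$.

**A4.** $\mathbf H_1\succsim\mathbf X\succsim\mathbf H_0$ for every $\mathbf X$.

**A5.** It is not the case that $\mathbf H_0\succsim\mathbf H_1$.

On finite spaces these are the axioms of [15], except that A4 is stated in the form that follows there from state-independence.

Let $\mathcal L=L^1(m;\mathcal C)$, with norm $\|v\|=\int\max_c|v(s,c)|\,dm$. A *state-dependent expected utility (s.d.e.u.) function* is a member of

$$\mathcal V^{++}=\Big\{v\in\mathcal L:\ 0=v(s,0)\le v(s,c)\le v(s,1),\ \int v(s,1)\,dm=1\Big\}.$$

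It assigns the value $U_v(\mathbf X)=\int\langle v(s,\cdot),\mathbf X(s)\rangle\,dm$ to $\mathbf X$. Its *prior* is the density $p_v=v(\cdot,1)$, and its *average utility* is $u_v=\int v(s,\cdot)\,dm$. For any $p\in L^1(m)$, write $p(E)=\int_Ep\,dm$.

DEFINITIONS. (i) $v$ *agrees* with $\succsim$ if $\mathbf X\succsim\mathbf Y$ implies $U_v(\mathbf X)\ge U_v(\mathbf Y)$. (ii) A set of s.d.e.u. functions *represents* $\succsim$ if $\mathbf X\succsim\mathbf Y$ holds exactly when that inequality holds throughout the set. (iii) $v$ is a (*probability/utility*) *pair* if $v(s,c)=p(s)u(c)$, written $v=p\otimes u$. (iv) The *state-dependence* of $v$ is $\Delta(v)=\|v-p_v\otimes u_v\|$.

Thus $\Delta(v)$ is the expected uniform distance between the utility in the realized state and the average utility. It vanishes exactly on pairs.

The first theorem is a version of a standard duality [7, 9, 15].

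**THEOREM 1.** *A relation satisfies A1–A5 if and only if it is represented by a nonempty closed convex set $\mathcal V\subset\mathcal V^{++}$. This set is unique and consists of all agreeing s.d.e.u. functions.*

A *class of priors* $\mathcal P$ is a nonempty closed convex set of probability densities in $L^1(m)$. A *class of utilities* $\mathcal U$ is a nonempty closed convex set of functions $u\in\mathcal C$ with $0=u(0)\le u\le u(1)=1$.

DEFINITION. A relation is *$(\mathcal P,\mathcal U)$-regular* if it satisfies A1–A5, and $p_v\in\mathcal P$ and $u_v\in\mathcal U$ for every $v\in\mathcal V$.

By the separation theorem, this is a condition on behavior. It says that two constant lotteries are ranked whenever $\mathcal U$ ranks them unanimously, and that two lotteries involving only the consequences 0 and 1 are ranked whenever $\mathcal P$ ranks them unanimously.

Some facts about convex sets will be needed. A *slice* of a set is its intersection, assumed nonempty, with $\{\ell<\alpha\}$, where $\ell$ is a continuous affine function on the ambient space. A point is *strongly exposed* if it minimizes some such $\ell$ over the set and every minimizing sequence converges to it in norm. For a closed bounded convex subset $K$ of a Banach space, the following are equivalent, and they define the RNP ([3, Chapter 5]; [5, Chapters 2–3]).

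- **(R1)** Every $K$-valued martingale converges in norm almost surely.
- **(R2)** Every nonempty closed convex subset of $K$ has slices of arbitrarily small diameter.
- **(R3)** Every nonempty closed convex subset of $K$ is the closed convex hull of its strongly exposed points.

Weakly compact convex sets have the RNP, as do closed bounded convex subsets of $\ell^1$. By the Dunford–Pettis theorem [6], a class of priors is weakly compact exactly when it is uniformly integrable. The RNP therefore holds for equicontinuous classes of utilities, for classes of priors with a common integrable upper bound, and for every class of priors on a countable state space. Three other familiar cases are as follows.

**PROPOSITION 1.** *The class of all normalized continuous increasing concave utilities on $[0,1]^d$, with worst point $(0,\dots,0)$ and best point $(1,\dots,1)$, has the RNP. The class of all normalized continuous increasing utilities on $[0,1]$ does not. Nor does the contamination class $\{(1-\varepsilon)p_0+\varepsilon q:\ q\text{ any density}\}$, where $0<\varepsilon\le1$ and $m$ is Lebesgue measure on $[0,1]$.*

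## 3. Ordinary state-independence

Following [15], call an event $E$ *not potentially null* if $E\mathbf H_1\succsim\mathbf G_a$ for some $a>0$.

**A6.** For constant $\mathbf X,\mathbf Y$ and an event $E$ that is not potentially null, $E\mathbf X\succsim E\mathbf Y$ implies $F\mathbf X\succsim F\mathbf Y$ for all events $F$.

This axiom forces the utility in almost every state to lie in the closure of the set of average utilities. In finite dimensions that set has an extreme point, and an average can be extreme only if the utilities being averaged are all equal. That is why an agreeing pair exists. In infinite dimensions one needs both a substitute for the extreme point and a prior to accompany it.

**THEOREM 2.** *Let $\mathcal P$ and $\mathcal U$ each have more than one member. The following are equivalent.*

*(i) Every $(\mathcal P,\mathcal U)$-regular relation satisfying A6 has an agreeing pair.*

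*(ii) $\mathcal P$ is uniformly integrable and $\mathcal U$ has the RNP.*

*Under (ii), the agreeing pairs of any such relation determine all its preferences among constant lotteries.*

## 4. An uncertain target: an example

Let $S=\{1,2\}$ with $m$ uniform, let $C=[0,1]$, and put $\theta(t)=(1+t)/3$. Imagine a family of decision makers indexed by $t\in[0,1]$. Member $t$ cares only about receiving more than $t$, and assigns probability $\theta(t)$ to state 1.

It is useful to describe their unanimous preferences in a slightly more general form. Let $Q=\{g\in L^\infty[0,1]:0\le g\le1\}$ with the weak\* topology. Let $\varphi:C\to Q$ be continuous, with $\varphi(0)=0$ and $\varphi(1)=1$. For each dyadic interval $I$, define

$$v_I(1,c)=\frac2{|I|}\int_I\theta\,\varphi(c)\,dt,\qquad v_I(2,c)=\frac2{|I|}\int_I(1-\theta)\,\varphi(c)\,dt.\tag{4.1}$$

Let $\mathcal V_\varphi$ be the closed convex hull of these functions. Each state has probability at least $1/3$ throughout $\mathcal V_\varphi$. Each $v_I$ is the average of the functions belonging to the two halves of $I$, and $\Delta(v_I)\le|I|$. By Lemma 1(c) of the Appendix, the relation represented by $\mathcal V_\varphi$ satisfies A6 and also the stronger axiom of the next section.

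The family of targets corresponds to $\varphi(c)=1_{[0,c]}$. In that case every $v\in\mathcal V_\varphi$ has an increasing average utility and satisfies, for $c<c'$,

$$\theta(c)\,[u_v(c')-u_v(c)]\ \le\ \tfrac12[v(1,c')-v(1,c)]\ \le\ \theta(c')\,[u_v(c')-u_v(c)].$$

Suppose that $v$ is a pair giving probability $\pi$ to state 1. Then $\pi\in[\theta(c),\theta(c')]$ whenever $u_v(c')>u_v(c)$. Hence $u_v$ can increase at only one point, which is impossible for a continuous function running from 0 to 1. So no pair agrees with this relation.

The reason is that a continuous utility must average over different targets, and different targets come with different beliefs. This is a continuous analogue of the observation in [19] that two Bayesians who differ in both beliefs and tastes have no Bayesian compromise. The necessity proofs reproduce this mechanism inside every class that lacks the RNP.

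## 5. Strong state-independence

Nau's stronger axiom transfers a conditional comparison from one event to another while it is mixed with a second preference.

**A6\*.** Let $\mathbf X,\mathbf Y$ be constant and let $\mathbf X'\succsim\mathbf Y'$. Let $E\mathbf H_1\succsim\mathbf G_a$ and $\mathbf G_b\succsim F\mathbf H_1$, where $a,b\in(0,1]$. Then

$$\alpha E\mathbf X+(1-\alpha)\mathbf X'\succsim\alpha E\mathbf Y+(1-\alpha)\mathbf Y'$$

implies the same preference with $(\beta,F)$ in place of $(\alpha,E)$, provided that $\alpha=\beta=1$, or that $\alpha,\beta\in[0,1)$ and $\frac\beta{1-\beta}\le\frac ab\frac\alpha{1-\alpha}$.

The case $\alpha=1$ is A6. The main result can now be stated.

**THEOREM 3.** *Let $\mathcal P$ and $\mathcal U$ each have more than one member. The following are equivalent.*

*(i) Every $(\mathcal P,\mathcal U)$-regular relation satisfying A6\* is represented by a set of pairs.*

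*(ii) Every such relation has at least one agreeing pair.*

*(iii) Both $\mathcal P$ and $\mathcal U$ have the RNP.*

Together with Proposition 1, this proves the conjectured representation for risk-averse preferences over bounded bundles of commodities, whenever the priors are uniformly integrable or the states are countable. No smoothness or common modulus of continuity is needed.

Theorems 2 and 3 also reveal a difference between the axioms that is invisible on finite spaces. Take three consequences and the class of all priors on a countably infinite set of nonnull states. Then A6\* guarantees a full representation, whereas A6 does not guarantee a single pair.

For the approximate form of the conjecture, regularity on one side suffices.

**THEOREM 4.** *Suppose that $\mathcal P$ or $\mathcal U$ has the RNP. For every $(\mathcal P,\mathcal U)$-regular relation satisfying A6\* and every $\varepsilon>0$, the agreeing s.d.e.u. functions with $\Delta(v)\le\varepsilon$ represent the relation.*

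The target example could be accommodated by accepting either discontinuous utilities or approximate state-independence. Neither concession works in general.

**THEOREM 5.** *Let $C=[0,1]$.*

*(a) With two states, each of lower probability at least $1/3$, there is a relation satisfying A1–A5 and A6\* with which no probability and Borel utility $u$ with $u(0)<u(1)$ agree.*

*(b) With $S=[0,1]$ and $m$ Lebesgue measure, there is a relation satisfying A1–A5 and A6\*, and respecting first-order stochastic dominance, for which every agreeing $v\in\mathcal V^{++}$ has $\Delta(v)>1/40$.*

## 6. Discussion

Discretization cannot detect these failures. If a relation satisfying A1–A5 and A6\* is restricted to a finite partition of $S$ and finitely many consequences, including 0 and 1, it has Nau's representation. Whether a pair exists on the whole space is a question of convergence. Condition (R1) gives the relevant property a statistical reading: any process of Bayesian learning about one's own utility, or one's own prior, must settle down in norm.

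The obstruction is not peculiar to A6\*. The relations constructed for Theorem 3 also satisfy the weak-preference form of the dominance axiom of [8], which says that $\mathbf Y\succsim\mathbf X$ whenever $\mathbf Y$ is weakly preferred to each of the constant lotteries $\mathbf X(s)$. Indeed, the premise gives $U_v(\mathbf X)\le U_v(\mathbf Y)+\Delta(v)$ on $\mathcal V$, and each generator of $\mathcal V$ is an average of members with arbitrarily small $\Delta$.

Best and worst consequences and a dominating measure have been assumed throughout. The sufficiency parts of Theorems 2 and 3 hold also when a class is a single point, but the necessity proofs use imprecision in both beliefs and tastes. Theorem 4 is only a sufficient condition. Theorem 5(b) shows that it cannot simply be dropped, but whether its conclusion fails for *every* two classes lacking the RNP is not settled here.

## APPENDIX

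**Proof of Theorem 1.** The dual of $\mathcal L$ is the space of essentially bounded signed kernels $\mathbf B$, acting by $U_v(\mathbf B)$. Let $\mathcal B_0$ be the weak\*-closed subspace on which $\mathbf B(s)(C)=0$ almost everywhere. Every member of its unit ball is a difference of two lotteries: take its positive and negative parts and add the missing mass at 0.

Assume A1–A5. By A1 and A2, $\mathcal B^*=\{t(\mathbf X-\mathbf Y):t\ge0,\ \mathbf X\succsim\mathbf Y\}$ is a convex cone. Suppose that $\mathbf X-\mathbf Y=t(\mathbf X'-\mathbf Y')$ with $t>0$ and $\mathbf X'\succsim\mathbf Y'$. With $\alpha=1/(1+t)$,

$$\alpha\mathbf X+(1-\alpha)\mathbf Y'=\alpha\mathbf Y+(1-\alpha)\mathbf X'\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Y'.$$

Hence $\mathbf X\succsim\mathbf Y$ if and only if $\mathbf X-\mathbf Y\in\mathcal B^*$.

The cone is weak\*-closed. By the Krein–Šmulian theorem and the separability of $\mathcal L$, it suffices to consider a weak\*-convergent sequence $\mathbf X_n-\mathbf Y_n$ with $\mathbf X_n\succsim\mathbf Y_n$. Along a subsequence, $\mathbf X_n$ and $\mathbf Y_n$ converge weak\* to lotteries $\mathbf X$ and $\mathbf Y$. Let $(g_j)$ be dense in the unit ball of $\mathcal C$. The functions

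$$s\mapsto\big(2^{-j}\langle g_j,\mathbf X_n(s)\rangle,\ 2^{-j}\langle g_j,\mathbf Y_n(s)\rangle\big)_j$$

converge weakly in $L^2(m;\ell^2\oplus\ell^2)$. By Mazur's theorem, a sequence of their convex combinations converges almost everywhere to the same limit. Thus A3 gives $\mathbf X\succsim\mathbf Y$.

By the bipolar theorem, $\mathcal B^*$ is cut out of $\mathcal B_0$ by inequalities $U_v(\mathbf B)\ge0$ with $v\in\mathcal L$. Subtracting $v(s,0)$ does not change these inequalities. After this subtraction, A4 gives $0\le v(s,c)\le v(s,1)$ almost everywhere, first for a countable dense set of $c$ and then for all $c$. Each nonzero $v$ can therefore be scaled into $\mathcal V^{++}$, and by A5 there is one. So the agreeing functions form a nonempty closed convex representing set. The converse is immediate, with A3 following from dominated convergence.

On $\mathcal V^{++}$ we have $U_v(\mathbf H_1)=1$, and mass at 0 contributes nothing. Consequently:

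$$\text{every continuous affine function equals }t\,[U_v(\mathbf X)-U_v(\mathbf Y)]\text{ on }\mathcal V^{++}\text{ for some }t>0,\ \mathbf X,\ \mathbf Y.\tag{A.1}$$

By separation, a function outside a closed convex representing set does not agree with $\succsim$. This proves uniqueness. □

**Proof of Proposition 1.** Let $(u_n)$ be a martingale of increasing concave utilities. Almost surely, $u_n(r)$ has a limit $u_\infty(r)$ at every rational point $r$, and $\mathbb Eu_\infty(r)=\mathbb Eu_0(r)$. Put $r^t=(1-t)r+t(1,\dots,1)$. As $t\downarrow0$ through the rationals, the nonnegative variable $u_\infty(r^t)-u_\infty(r)$ decreases and its mean tends to zero. Hence it tends to zero almost surely. Fix an outcome at which all these limits hold.

Given $c$ and $\eta\in(0,1)$, choose a rational point $r\ge c$ such that $r_i=0$ where $c_i=0$, and $(1-\eta)r_i<c_i$ elsewhere. Choose a rational $t>0$ with $u_\infty(r^t)<u_\infty(r)+\eta$. Every $c'$ near $c$ in the cube satisfies $(1-\eta)r\le c'\le r^t$. Concavity and monotonicity then give

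$$u_n(r)-\eta\le u_n(c')\le u_n(r^t).$$

So on this neighborhood, $u_n$ is within $2\eta$ of $u_\infty(r)$ for all large $n$. By compactness, $(u_n)$ is uniformly Cauchy.

For the other assertions, let $I_n$ be the dyadic interval of length $2^{-n}$ containing a uniformly distributed point. The distribution functions of the uniform laws on $I_n$ form a martingale whose steps have supremum norm $1/2$. Their densities form a martingale whose steps have $L^1$ norm 1. Both classes therefore violate (R1). □

**The axioms in dual form.** Write

$$v(E,\nu)=\int_E\langle v(s,\cdot),\nu\rangle\,dm,\qquad\kappa_{E,\nu}(v)=v(E,\nu)-v(E,\delta_1)\,v(S,\nu).$$

Then $|\kappa_{E,\nu}(v)|\le\|\nu\|\Delta(v)$, and $v$ is a pair if and only if every $\kappa_{E,\nu}(v)$ vanishes. Up to mass at 0, every $\nu$ is a positive multiple of a difference of constant lotteries. By (A.1), A6\* is thus equivalent to the following statement. If $\ell$ is continuous and affine, and $p_v(E)\ge a$ and $p_v(F)\le b$ on $\mathcal V$, where $a,b\in(0,1]$, then

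$$\ell(v)\ge0\ \text{ and }\ \ell(v)+v(E,\nu)\ge0\ \text{ on }\mathcal V\quad\Longrightarrow\quad\ell(v)+\tfrac ab\,v(F,\nu)\ge0\ \text{ on }\mathcal V.\tag{A.2}$$

A6 is the case $\ell=0$.

A bar will denote weak\* closure in the bidual space. Continuous affine functions, including $v\mapsto v(E,\nu)$, are extended to the bidual by weak\* continuity. Use will be made of Choquet's lemma: in a weak\*-compact convex set, the weak\*-open slices containing an extreme point form a neighborhood base at that point.

A *tree* is a rooted tree in which each node has a finite nonempty set of children. The children $\sigma$ of a node carry positive weights $\lambda_\sigma$ summing to 1. The level of a node $\tau$ is $|\tau|$. For $n\ge|\tau|$, the symbol $\mathbb E^n_\tau$ denotes the average over the descendants $\sigma$ of $\tau$ at level $n$, with weights multiplied along paths.

**LEMMA 1.** *Let $\succsim$ satisfy A1–A5, with representing set $\mathcal V$.*

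*(a) Let $\mathcal D$ be the norm closure of $\{u_v:v\in\mathcal V\}$. Under A6, every $v\in\mathcal V$ satisfies $v(s,\cdot)\in p_v(s)\mathcal D$ almost everywhere.*

*(b) Under A6\*, every extreme point $w$ of $\overline{\mathcal V}$ satisfies $\kappa_{F,\nu}(w)=0$ for all $F$ and $\nu$.*

*(c) Suppose that $\mathcal V$ is the closed convex hull of functions $v_\tau$ indexed by a tree, each the weighted average of its children. If $\mathbb E^n_\tau|\kappa_{E,\nu}(v_\sigma)|\to0$ for all $\tau$, $E$ and $\nu$, then A6\* holds.*

*Proof.* (a) The cone generated by $\mathcal D$ is closed and convex. Since $\mathcal C$ is separable, it is the intersection of countably many half-spaces $\langle\cdot,\nu_j\rangle\ge0$. We have $v(S,\nu_j)\ge0$ on $\mathcal V$, so A6 gives $v(F,\nu_j)\ge0$ for every $F$. Hence $v(s,\cdot)$ lies in the cone almost everywhere.

(b) Suppose that $\kappa_{F,\nu}(w)\ne0$. Replacing $\nu$ by $\pm(\nu-w(S,\nu)\delta_1)+\eta\delta_1$, with a suitable sign and a small $\eta>0$, we obtain $w(S,\nu)>0>w(F,\nu)$. By Choquet's lemma, both inequalities hold throughout a slice $\{\ell<\alpha\}$ of $\overline{\mathcal V}$. Normalize $\ell$ to have minimum 0 on $\overline{\mathcal V}$, so that $\alpha>0$.

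For large $t$, we have $t\ell(v)+v(S,\nu)\ge0$ on $\mathcal V$. Apply (A.2) with $E=S$ and $a=b=1$. It gives $t\ell(v)+v(F,\nu)\ge0$ on $\mathcal V$, and hence on $\overline{\mathcal V}$. This is false at a minimizer of $\ell$.

(c) Assume the premises of (A.2), and let $v\in\mathcal V$. Since $0\le\frac abp_v(F)\le p_v(E)$,

$$\ell(v)+\tfrac ab\,p_v(F)v(S,\nu)\ \ge\ \min\{\ell(v),\ \ell(v)+p_v(E)v(S,\nu)\}\ \ge\ -|\kappa_{E,\nu}(v)|.$$

Therefore

$$\ell(v)+\tfrac ab\,v(F,\nu)\ge-|\kappa_{E,\nu}(v)|-\tfrac ab|\kappa_{F,\nu}(v)|.$$

Apply $\mathbb E^n_\tau$ and let $n\to\infty$. The conclusion of (A.2) follows at each $v_\tau$, and hence on $\mathcal V$. □

The next lemma is the geometric core of the paper. It is known that failure of the RNP can be witnessed by sets whose bidual extreme points lie away from the original space (see [18]). The division into two cases below comes from the theory of points of continuity and strong regularity (see [10]). The additional feature needed here is the single functional in part (b).

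**LEMMA 2.** *Let $K$ be a closed convex subset of the unit ball of a separable Banach space $Z$, and suppose that $K$ lacks the RNP. Then there are a tree, closed convex sets $K_\tau\subset K$ decreasing along its branches, points $x_\tau\in K_\tau$, and $f\in Z^*$ with $\|f\|\le1$, such that:*

*(a) $\|x_\tau-\sum_\sigma\lambda_\sigma x_\sigma\|\le2^{-|\tau|}$, the sum being over the children of $\tau$;*

*(b) at each level $n\ge1$, the closures of the sets $f(K_\tau)$ are disjoint intervals of length at most $2^{-n}$;*

*(c) no point belongs to $\bigcup_{|\tau|=n}K_\tau$ for every $n$.*

*Proof.* The first step is to find $r>0$ and, for each $\varepsilon\in(0,1]$, a nonempty family $\mathcal A_\varepsilon$ of couples $(x,L)$, with $x\in L\subset K$ and $L$ convex, that have the following property.

> (∗) Given $(x,L)\in\mathcal A_\varepsilon$ and $z\in Z$, there are distinct $e_1,\dots,e_k\in Z^{**}$ with $\|e_i-z\|>r$, and positive weights $\lambda_i$ summing to 1, as follows. For any $\varepsilon'\in(0,1]$ and any weak\* neighborhoods $N_i$ of the $e_i$, there exist $(x_i,L_i)\in\mathcal A_{\varepsilon'}$ with $L_i\subset L\cap N_i$ and $\|x-\sum_i\lambda_ix_i\|\le\varepsilon$.

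*Case 1: there are a nonempty convex set $D\subset K$ and $r>0$ such that every nonempty relatively weakly open subset of $D$ has diameter greater than $2r$.*

Let $\mathcal A_\varepsilon$ consist of all $(x,L)$ with $x\in L$ and $L$ convex and relatively weakly open in $D$. The points of $L$ at distance greater than $r$ from $z$ are weakly dense in $L$. By Mazur's theorem, some convex combination $\sum\lambda_ie_i$ of distinct such points is within $\varepsilon$ of $x$. Take $x_i=e_i$, and let $L_i$ be the intersection of $L$ with a convex weak\*-open neighborhood of $e_i$ contained in $N_i$. This proves (∗).

*Case 2: every nonempty convex subset of $K$ has nonempty relatively weakly open subsets of arbitrarily small diameter.*

Since (R2) fails, there are a nonempty closed convex set $D\subset K$ and $r>0$ such that every slice of $D$ has diameter greater than $3r$. For $z\in Z$, let $\Gamma_z$ be the set of extreme points of $\overline D$ at distance greater than $r$ from $z$. Then

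$$\text{the convex hull of }\Gamma_z\text{ is weak}^*\text{ dense in }\overline D.\tag{A.3}$$

Otherwise some weak\*-continuous affine $\ell$ has minimum 0 on $\overline D$ and is at least $\alpha>0$ on $\Gamma_z$. By the Krein–Milman theorem, $\overline D$ is then the convex hull of the two weak\*-compact convex sets $\overline D\cap\{\|e-z\|\le r\}$ and $\overline D\cap\{\ell\ge\alpha\}$. A point with $\ell<\eta\alpha$ puts weight less than $\eta$ on the second set. So the slice $D\cap\{\ell<\eta\alpha\}$ has diameter at most $2r+4\eta$, which is impossible for small $\eta$. This proves (A.3).

Put $\eta=\varepsilon/3$. Let $\mathcal A_\varepsilon$ consist of the couples $(x,L)$ such that

- $L=D\cap\{\ell<\alpha\}$ is a slice, with $\inf_D\ell=0$, and
- $x\in D\cap N$ for some weak\*-open set $N\subset\{\ell<\eta\alpha\}$ with $\operatorname{diam}(D\cap N)\le\eta$.

Every slice of $D$ occurs in such a couple, by the hypothesis of Case 2 applied to $D\cap\{\ell<\eta\alpha\}$.

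Given $(x,L)$ and $z$, (A.3) provides a convex combination $\sum_{i\le j}\mu_ie_i\in N$ of distinct points of $\Gamma_z$, with positive weights. Number the points so that $\ell(e_i)<\alpha$ exactly when $i\le k$. Since $\ell\ge0$ on $\overline D$, the remaining points have total weight $\rho<\eta$. Put $\lambda_i=\mu_i/(1-\rho)$ for $i\le k$. Choose weak\* neighborhoods $N_i'$ of the $e_i$ with $\sum_{i\le j}\mu_iN_i'\subset N$.

Now let $\varepsilon'$ and the $N_i$ be given. For $i\le k$, Choquet's lemma gives a weak\*-open slice of $\overline D$ that contains $e_i$ and lies in $N_i\cap N_i'\cap\{\ell<\alpha\}$. Its intersection $L_i$ with $D$ is a slice of $D$, so we can choose $x_i$ with $(x_i,L_i)\in\mathcal A_{\varepsilon'}$. For $i>k$, choose any $x_i\in D\cap N_i'$. Then $\sum_{i\le j}\mu_ix_i\in D\cap N$, and so

$$\Big\|x-\sum_{i\le k}\lambda_ix_i\Big\|\le\eta+2\rho\le\varepsilon.$$

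This proves (∗) in Case 2.

*Construction of the tree and the functional.* Let $(z_n)_{n\ge1}$ be dense in $Z$. Place any member of $\mathcal A_1$ at the root, and let $O_0$ be the unit ball of $Z^*$. Suppose that level $n$ carries couples $(x_\tau,L_\tau)\in\mathcal A_{2^{-n}}$, and that a closed ball $O_n\subset Z^*$ of positive radius has been chosen.

Apply (∗) to each couple, with $z=z_{n+1}$, to obtain children $\sigma$, weights $\lambda_\sigma$ and points $e_\sigma$. Finitely many closed hyperplanes cannot cover an open ball. Hence some $f_{n+1}$ in the interior of $O_n$ takes distinct values on the points $e_\sigma$ within each set of siblings. Choose $\gamma\in(0,2^{-n-3}]$ so small that

- the intervals $J_\sigma=[f_{n+1}(e_\sigma)-2\gamma,\ f_{n+1}(e_\sigma)+2\gamma]$ are disjoint for siblings, and
- the closed ball $O_{n+1}$ of radius $\gamma$ about $f_{n+1}$ lies in $O_n$.

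Complete the application of (∗) with $\varepsilon'=2^{-n-1}$ and the weak\*-open sets

$$N_\sigma=\{e:\ \|e-z_{n+1}\|>r,\ |f_{n+1}(e-e_\sigma)|<\gamma\}.$$

This defines level $n+1$.

Let $f$ be the common point of the balls $O_n$, and let $K_\tau$ be the norm closure of $L_\tau$. Part (a) holds by construction. Since $\|f-f_{n+1}\|\le\gamma$ at each stage, $f(K_\sigma)\subset J_\sigma$. Together with the nesting of the sets, this gives (b). Finally, the sets at level $n$ are at distance at least $r$ from $z_n$, while every point of $Z$ is at distance less than $r$ from some $z_n$. This gives (c). □

**LEMMA 3.** *Suppose that one of $\mathcal P,\mathcal U$ lacks the RNP and the other has more than one member. Then some $(\mathcal P,\mathcal U)$-regular relation satisfies A6\* and has no agreeing pair.*

*Proof.* Apply Lemma 2 to the class $K$ that lacks the RNP, and let $y_0\ne y_1$ belong to the other class. Write $x\otimes y$ for the product of elements of the two ambient spaces, in whichever order is appropriate, so that $\|x\otimes y\|=\|x\|\|y\|$. On each space let $\iota$ be the functional that equals 1 on the class, namely integration against $m$ or evaluation at 1. Put $\theta=(\iota+f)/2$, which maps $K$ into $[0,1]$, and define the pairs

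$$\Phi(x)=x\otimes\big[(1-\theta(x))y_0+\theta(x)y_1\big],\qquad x\in K.$$

By Lemma 2(a) and (b), for $|\tau|\ge1$,

$$\Big\|\Phi(x_\tau)-\sum_\sigma\lambda_\sigma\Phi(x_\sigma)\Big\|\le2\cdot2^{-|\tau|}.$$

Hence $v_\tau=\lim_n\mathbb E^n_\tau\Phi(x_\sigma)$ exists in $\mathcal L$ for every $\tau$. Each $v_\tau$ is the weighted average of its children, and $\|v_\tau-\Phi(x_\tau)\|\le4\cdot2^{-|\tau|}$ for $|\tau|\ge1$.

Let $\mathcal V$ be the closed convex hull of the $v_\tau$. The relation it represents is $(\mathcal P,\mathcal U)$-regular. The function $\Delta$ is 3-Lipschitz on $\mathcal V^{++}$ and vanishes on pairs, so $\Delta(v_\tau)\le12\cdot2^{-|\tau|}$. Thus A6\* holds by Lemma 1(c).

Suppose that $x\otimes y\in\mathcal V$ is a pair, with $x\in K$. By construction, there are finitely supported probability measures $\mu_n$ on $\bigcup_{|\tau|=n}K_\tau$ such that $\int\Phi\,d\mu_n\to x\otimes y$. Taking the marginal in $Z$ shows that the means of the $\mu_n$ converge to $x$.

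The points $y_0,y_1$ are linearly independent, so some bounded functional $g$ has $g(y_0)=0$ and $g(y_1)=1$. Apply the bounded functionals $\theta\otimes\iota$, $\iota\otimes g$ and $\theta\otimes g$ on $\mathcal L$. They give, respectively,

$$\int\theta\,d\mu_n\to\theta(x),\qquad\int\theta\,d\mu_n\to g(y),\qquad\int\theta^2\,d\mu_n\to\theta(x)g(y).$$

Therefore $\int(\theta-\theta(x))^2d\mu_n\to0$, and the $\mu_n$-distribution of $f$ concentrates at $f(x)$.

Fix a level $k\ge1$. For $n\ge k$, the measure $\mu_n$ is carried by the finitely many sets $K_\tau$ at that level. By Lemma 2(b), $\mu_n(K_\tau)\to1$ for one of them. This set is closed and convex, and $K$ is bounded, so it contains $x$. Since $k$ was arbitrary, Lemma 2(c) is contradicted. □

**Proof of Theorem 2.** Assume (ii), and consider a regular relation satisfying A6. The set $\mathcal D$ of Lemma 1(a) is a closed convex subset of $\mathcal U$. Let $u$ be a strongly exposed point of $\mathcal D$, with exposing function $\ell$ normalized by $\ell(u)=0$. For each $\varepsilon>0$ there is $\alpha>0$ such that

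$$\|u'-u\|\le\varepsilon+\ell(u')/\alpha\qquad\text{for all }u'\in\mathcal D.$$

By Lemma 1(a), this inequality applies to the utility of any $v\in\mathcal V$ in almost every state of positive density. Integrating against $p_v$ gives

$$\|v-p_v\otimes u\|\le\varepsilon+\ell(u_v)/\alpha.$$

Choose $v_n\in\mathcal V$ with $u_{v_n}\to u$. Then $\|v_n-p_{v_n}\otimes u\|\to0$. By uniform integrability, a subsequence of $(p_{v_n})$ converges weakly to a density $p$. Along it, $v_n\to p\otimes u$ weakly, and so $p\otimes u\in\mathcal V$. By (R3), such points $u$ exist and have closed convex hull $\mathcal D$. This proves (i) and the last assertion.

Conversely, if $\mathcal U$ lacks the RNP, Lemma 3 shows that (i) fails. Suppose that $\mathcal P$ is not uniformly integrable. Choose $p^0,p^1\in\mathcal P$, an event $A$ and a number $a$ with $p^0(A)<a<p^1(A)$. Let $\mathcal P'=\{p\in\mathcal P:p(A)=a\}$.

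Every $p\in\mathcal P$ can be mixed with $p^0$ or $p^1$ to give a member of $\mathcal P'$, with weight at least $\min\{a-p^0(A),\,p^1(A)-a\}$ on $p$. Hence $\mathcal P'$ is not uniformly integrable, and so it is not weakly compact. James's theorem [12] states that on a closed bounded convex set which is not weakly compact, some bounded linear functional fails to attain its infimum. There is thus a continuous affine function $\gamma$ with $0<\gamma\le1$ on $\mathcal P'$ and infimum 0.

Take $u^0\ne u^1$ in $\mathcal U$. Let $\mathcal V$ consist of all functions $(p-q)\otimes u^0+q\otimes u^1$ such that

$$p\in\mathcal P',\qquad0\le q\le p,\qquad\frac{q(A)}a-\frac{q(A^c)}{1-a}\ge\gamma(p).$$

This set is closed and convex. It contains no pair, since a pair would have $q$ proportional to $p$, and the last inequality would read $0\ge\gamma(p)$. For each $p\in\mathcal P'$, the choices $q=\gamma(p)p1_A$ and $q=p-\gamma(p)p1_{A^c}$ are both allowed. In particular $\mathcal V$ is nonempty and represents a regular relation.

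Suppose that $E$ is not potentially null and $v(E,\nu)\ge0$ on $\mathcal V$. Use the two choices of $q$ along a sequence with $\gamma(p)\to0$. Since $p(E)$ stays bounded away from zero, they give $\langle u^0,\nu\rangle\ge0$ and $\langle u^1,\nu\rangle\ge0$. Hence $v(F,\nu)\ge0$ on $\mathcal V$ for every $F$. So A6 holds and (i) fails. □

**Proof of Theorem 3.** By A5, (i) implies (ii). By Lemma 3, (ii) implies (iii).

Assume (iii), and consider a regular relation satisfying A6\*. We first show that its representing set $\mathcal V$ has the RNP. Let $(v_n)$ be a $\mathcal V$-valued martingale on $(\Omega,(\mathcal F_n),\mathbb P)$. By Fubini's theorem, regard it as a $\mathcal C$-valued martingale on $\Omega\times S$ for the filtration $(\mathcal F_n\otimes\Sigma)$. By Lemma 1(a), $v_n=p_nu_n$, where $p_n=p_{v_n}$ and $u_n$ is adapted and $\mathcal U$-valued. Where $p_n=0$, take $u_n$ to be a fixed member of $\mathcal U$.

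Since $\mathcal P$ has the RNP, $p_n$ converges in $L^1(\mathbb P\otimes m)$ to a density $p_\infty$, and $p_n=\mathbb E[p_\infty\mid\mathcal F_n\otimes\Sigma]$. Let $\mathbb Q$ be the probability measure with density $p_\infty$. For $A\in\mathcal F_n\otimes\Sigma$,

$$\int_Au_{n+1}\,d\mathbb Q=\int_Av_{n+1}\,d(\mathbb P\otimes m)=\int_Av_n\,d(\mathbb P\otimes m)=\int_Au_n\,d\mathbb Q.$$

So $(u_n)$ is a $\mathcal U$-valued $\mathbb Q$-martingale. Since $\mathcal U$ has the RNP, it converges in $L^1(\mathbb Q;\mathcal C)$ to some $u_\infty$. The pointwise inequality

$$\|v_n-p_\infty u_\infty\|_{\mathcal C}\le|p_n-p_\infty|+p_\infty\|u_n-u_\infty\|_{\mathcal C}$$

shows that $(v_n)$ converges in $L^1(\mathbb P;\mathcal L)$. A martingale that converges in mean converges almost surely [6], so (R1) holds for $\mathcal V$.

By (R3), the strongly exposed points of $\mathcal V$ represent $\succsim$. Let $v$ be one of them, exposed by $\ell$. The slices of $\overline{\mathcal V}$ defined by $\ell$ lie in the weak\* closures of the corresponding slices of $\mathcal V$, so their norm diameters tend to zero. Thus $v$ is the only minimizer of $\ell$ on $\overline{\mathcal V}$, and it is extreme there. By Lemma 1(b), it is a pair. □

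**Proof of Theorem 4.** Let $0<\varepsilon<1$, and suppose that $\mathbf X\succsim\mathbf Y$ fails. Put $\mathbf B=\mathbf X-\mathbf Y$. It suffices to find $v\in\mathcal V$ with $U_v(\mathbf B)<0$ and $\Delta(v)\le3\varepsilon$.

Let $\pi(v)$ be $p_v$ if $\mathcal P$ has the RNP, and $u_v$ otherwise. By (R1), the closure of $\{(\pi(v),U_v(\mathbf B)):v\in\mathcal V\}$ has the RNP. By (R3), it has a strongly exposed point whose last coordinate is negative. Hence there is a slice $\{\ell<\alpha\}$ of $\mathcal V$, with $\inf_{\mathcal V}\ell=0$, on which $U_v(\mathbf B)<0$ and the values of $\pi$ have diameter at most $\varepsilon$. Fix $v\in\mathcal V$ with $\ell(v)<\varepsilon\alpha$.

Take a finite measurable partition $(E_i)$ of $S$ and measures with $\|\nu_i\|\le1$. According as $\pi$ is the prior or the utility, define

$$R(w)=\sum_i\big[w(E_i,\nu_i)-p_v(E_i)\,w(S,\nu_i)\big]\quad\text{or}\quad R(w)=\sum_i\big[w(E_i,\nu_i)-w(E_i,\delta_1)\,v(S,\nu_i)\big].$$

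This function is affine, weak\*-continuous and at most 2 on $\overline{\mathcal V}$.

Let $w$ be an extreme point of $\overline{\mathcal V}$ with $\ell(w)<\alpha$. It is a weak\* limit of points of the slice. So $\sum_i|w(E_i,\delta_1)-p_v(E_i)|\le\varepsilon$ in the first case, and $\max_i|w(S,\nu_i)-v(S,\nu_i)|\le\varepsilon$ in the second. In either case Lemma 1(b) gives $R(w)\le\varepsilon$.

It follows that $R\le\varepsilon+2\ell/\alpha$ at every extreme point, and hence on all of $\overline{\mathcal V}$. In particular,

$$\sum_i\kappa_{E_i,\nu_i}(v)=R(v)\le3\varepsilon.$$

The supremum of the left side over partitions and measures is the variation of the vector measure with density $v-p_v\otimes u_v$, which equals $\Delta(v)$. □

**Proof of Theorem 5.** (a) The set $Q$ of Section 4 is compact, metrizable and convex. Map a Cantor subset of $(0,1)$ continuously onto $Q$, send 0 and 1 to the constant functions 0 and 1, and interpolate linearly on the remaining intervals. This gives a continuous surjection $\varphi:[0,1]\to Q$. As shown in Section 4, the relation represented by $\mathcal V_\varphi$ satisfies A1–A5 and A6\*.

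Suppose that a Borel utility $u$ agrees with this relation when state 1 has probability $\pi$. Normalize so that $u(0)=0$ and $u(1)=1$. Consequences with the same image under $\varphi$ are indifferent, so $u=M\circ\varphi$ for some $M:Q\to[0,1]$. The function $M$ is Borel, because $g\mapsto\min\varphi^{-1}(g)$ is lower semicontinuous.

From now on, name consequences by their images in $Q$. By (4.1), an objective mixture of two consequences is indifferent to the corresponding convex combination in $Q$. Hence $M$ is affine and extends to a positive linear functional on $L^\infty[0,1]$ with $M(1)=1$.

For $g\in Q$, receiving $(1-\theta)g$ in state 1 and 0 otherwise is indifferent to receiving $\theta g$ in state 2 and 0 otherwise. Thus $\pi M((1-\theta)g)=(1-\pi)M(\theta g)$, that is,

$$M((\theta-\pi)g)=0.$$

By linearity this holds for all $g\in L^\infty$. Consequently $M$ vanishes on the indicator of each set

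$$J_n=\{t:\ 1/(n+1)<|\theta(t)-\pi|\le1/n\},\qquad n\ge1.$$

These sets partition $[0,1]$, apart from at most one point.

For $A\subset\mathbb N$, put $\mu(A)=M(\sum_{n\in A}1_{J_n})$. This is a finitely additive probability that vanishes on finite sets. It is a Borel function on $\{0,1\}^{\mathbb N}$, since the argument of $M$ depends continuously on $A$. It is classical that no such $\mu$ exists, for the following reason.

The function $\mu$ is invariant under finite changes of $A$. By the topological zero–one law [14, Section 8], it is constant on a comeager set, and complementation shows that the constant is $1/2$. The three maps that send a coloring in $\{1,2,3\}^{\mathbb N}$ to its color classes are continuous and open. Some coloring therefore has all three classes in that comeager set, which gives $1=3/2$.

(b) The construction uses a Mandelbrot cascade [13]. Consider the tree of closed intervals $I_\tau$ obtained by repeatedly dividing $C=[0,1]$ into four equal parts, with equal weights. Use the binary digits of the state to assign independent fair bits $s_\tau$ to all nodes other than the root.

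For a node $\sigma$, let $p_\sigma$ be the product of the factors $2s_\rho$ over the nonroot nodes $\rho$ on the path to $\sigma$, including $\sigma$. This is a density, and $\int p_\sigma^2\,dm=2^{|\sigma|}$. Let $x_\sigma$ be the distribution function of the uniform law on $I_\sigma$. Put

$$v^n_\tau=\mathbb E^n_\tau(p_\sigma\otimes x_\sigma).$$

Each $x_\sigma$ is the average of its children. Writing $\sigma^-$ for the parent of $\sigma$, we obtain

$$v^{n+1}_\tau-v^n_\tau=4^{|\tau|-n-1}\sum_\sigma\big[(2s_\sigma-1)\,p_{\sigma^-}\big]\otimes x_\sigma,$$

where the sum is over the $4^{n+1-|\tau|}$ descendants of $\tau$ at level $n+1$. In each state, the supremum norm of this sum is the largest absolute partial sum of its coefficients, taken from left to right. Given the bits at levels up to $n$, those coefficients are independent with mean zero. Doob's $L^2$ inequality therefore gives

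$$\|v^{n+1}_\tau-v^n_\tau\|^2\le4\cdot4^{|\tau|-n-1}\cdot2^n=4^{|\tau|}2^{-n}.$$

Hence $v_\tau=\lim_nv^n_\tau$ exists in $\mathcal V^{++}$ and is the average of its children. Let $\mathcal V$ be the closed convex hull of the $v_\tau$. Its members are increasing in $c$, so the relation it represents respects first-order dominance.

The utilities of $v_\sigma$ in different states coincide outside the interior of $I_\sigma$. Thus $|\kappa_{E,\nu}(v_\sigma)|\le|\nu|(\operatorname{int}I_\sigma)$, and

$$\mathbb E^n_\tau|\kappa_{E,\nu}(v_\sigma)|\le4^{|\tau|-n}\|\nu\|\to0.$$

By Lemma 1(c), A6\* holds.

Finally, take a nonroot node $\rho$ with $I_\rho=[c,c']$. Put $E=\{s_\rho=1\}$, $\nu=\delta_{c'}-\delta_c$ and $j(v)=u_v(c')-u_v(c)$. The affine identities

$$v(E,\nu)=j(v),\qquad p_v(E)=\tfrac12(1+j(v))$$

hold at $p_\sigma\otimes x_\sigma$ whenever $|\sigma|\ge|\rho|$, because there $j$ equals 1 or 0 according as $\rho$ does or does not lie on the path to $\sigma$. They therefore hold on $\mathcal V$, and so

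$$2\Delta(v)\ge\kappa_{E,\nu}(v)=\tfrac12\,j(v)(1-j(v)).$$

Given $v\in\mathcal V$, start at the root and repeatedly pass to a child on which $u_v$ has the largest increment. By continuity, the increment eventually falls to $1/2$ or below. At the first node $\rho$ where it does so, it exceeds $1/8$. For this node the last display gives $\Delta(v)\ge7/256>1/40$. □

## REFERENCES

[1] Anscombe, F. J. and Aumann, R. J. (1963). A definition of subjective probability. *Ann. Math. Statist.* **34** 199–205.

[2] Aumann, R. J. (1962). Utility theory without the completeness axiom. *Econometrica* **30** 445–462.

[3] Benyamini, Y. and Lindenstrauss, J. (2000). *Geometric Nonlinear Functional Analysis* **1**. Amer. Math. Soc., Providence.

[4] Bewley, T. F. (2002). Knightian decision theory. Part I. *Decis. Econ. Finance* **25** 79–110.

[5] Bourgin, R. D. (1983). *Geometric Aspects of Convex Sets with the Radon–Nikodým Property. Lecture Notes in Math.* **993**. Springer, Berlin.

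[6] Diestel, J. and Uhl, J. J. (1977). *Vector Measures*. Amer. Math. Soc., Providence.

[7] Dubra, J., Maccheroni, F. and Ok, E. A. (2004). Expected utility theory without the completeness axiom. *J. Econom. Theory* **115** 118–133.

[8] Galaabaatar, T. and Karni, E. (2013). Subjective expected utility with incomplete preferences. *Econometrica* **81** 255–284.

[9] García del Amo, A. and Ríos Insua, D. (2002). A note on an open problem in the foundations of statistics. *Rev. R. Acad. Cienc. Ser. A Mat.* **96** 55–61.

[10] Ghoussoub, N., Godefroy, G., Maurey, B. and Schachermayer, W. (1987). Some topological and geometrical structures in Banach spaces. *Mem. Amer. Math. Soc.* **70**, no. 378.

[11] Hara, K. and Riella, G. (2023). Multiple tastes and beliefs with an infinite prize space. *Econom. Theory* **76**.

[12] James, R. C. (1964). Weakly compact sets. *Trans. Amer. Math. Soc.* **113** 129–140.

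[13] Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* **22** 131–145.

[14] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[15] Nau, R. (2006). The shape of incomplete preferences. *Ann. Statist.* **34** 2430–2448. arXiv:math/0702689.

[16] Ok, E. A., Ortoleva, P. and Riella, G. (2012). Incomplete preferences under uncertainty: Indecisiveness in beliefs versus tastes. *Econometrica* **80** 1791–1808.

[17] Riella, G. (2015). On the representation of incomplete preferences under uncertainty with indecisiveness in tastes and beliefs. *Econom. Theory* **58** 571–600.

[18] Schachermayer, W., Sersouri, A. and Werner, E. (1989). Moduli of non-dentability and the Radon–Nikodým property in Banach spaces. *Israel J. Math.* **65** 225–256.

[19] Seidenfeld, T., Kadane, J. B. and Schervish, M. J. (1989). On the shared preferences of two Bayesian decision makers. *J. Philos.* **86** 225–244.

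[20] Seidenfeld, T., Schervish, M. J. and Kadane, J. B. (1995). A representation of partially ordered preferences. *Ann. Statist.* **23** 2168–2217.

[21] Zaffalon, M. and Miranda, E. (2015). Desirability and the birth of incomplete preferences. arXiv:1506.00529.
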